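# What Can Replace the Midpoint? Exact Convergence Criteria for Mixed Simultaneous Algorithms for Extended Split Equality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed simultaneous algorithms of Li, Zhou, and Che for $L$-Lipschitz quasi-pseudocontractive operators pull both blocks towards a projection of the midpoint of $Ax_n$ and $By_n$. We replace this midpoint by a convex combination of boundedly many recent values, with the weight of each block bounded away from zero. The stepsizes stay in a compact subinterval of $(0,\infty)$. To such a rule we attach two scalar sequences. If each is the sum of a sequence of bounded variation and a square-summable sequence, then the iterates converge weakly, under the usual assumptions and a norm-free stepsize condition. For predetermined rules and stepsizes this criterion is also necessary, whenever $L>1$, the kernels of $A$ and $B$ have dimension at least an absolute constant, and the constraint $Ax=By\in K$ admits two different common values. We also prove that, for $L>1$, nonzero operators $A$ and $B$ tolerate every rule exactly when both are multiples of isometries.

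## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be nonzero bounded linear operators. The split feasibility problem of Censor and Elfving [1] was extended by Moudafi [2] to the search for $x\in\operatorname{Fix}(S)$ and $y\in\operatorname{Fix}(T)$ with $Ax=By$. Chang, Wang, and Qin [3] treated Lipschitz quasi-pseudocontractive operators. Zhao and Wang [4] handled finite families by mixing parallel and cyclic steps. Li, Kao, and Che [5] required the common value to lie in a set $K=\{h\le0\}$.

Li, Zhou, and Che [6] combined these features in the extended multiple-set split equality common fixed-point problem: find

$$x\in\bigcap_{i=1}^p\operatorname{Fix}(S_i),\qquad y\in\bigcap_{j=1}^r\operatorname{Fix}(T_j)\qquad\text{such that}\quad Ax=By\in K.\tag{1}$$

With $\Pi$ denoting metric projection, their first algorithm is

$$
\begin{aligned}
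\omega_n&=\Pi_{K_n}m_n,\qquad K_n=\{z:h(m_n)+\langle\varsigma_n,z-m_n\rangle\le0\},\qquad\varsigma_n\in\partial h(m_n),\\
u_n&=x_n-\gamma_nA^*(Ax_n-\omega_n),\qquad x_{n+1}=\alpha_n^0u_n+\textstyle\sum_{i=1}^p\alpha_n^iU_iu_n,\\
v_n&=y_n-\gamma_nB^*(By_n-\omega_n),\qquad y_{n+1}=\beta_nv_n+(1-\beta_n)V_{j(n)}v_n.
\end{aligned}\tag{2}
$$

Here $j(n)=(n\bmod r)+1$, the maps $U_i,V_j$ are the transforms of $S_i,T_j$ in Lemma 3, and $m_n$ is the midpoint $\bar m_n=(Ax_n+By_n)/2$. Their second algorithm exchanges the two blocks.

The blocks do different amounts of work in each step. It is therefore natural to weight them unequally, to use older values, or to refresh $m_n$ only once per cycle. We ask which such changes preserve convergence. Consider

$$m_n=\sum_{k=\max(0,n-d)}^{n}\big(a_{nk}Ax_k+b_{nk}By_k\big),\tag{3}$$

where the coefficients form a convex combination, and put

$$\theta_n=\frac1{\gamma_n}\sum_{j\ge n}\gamma_ja_{jn},\qquad C_n=\sum_{k<n\le j}\gamma_j(a_{jk}+b_{jk}).\tag{4}$$

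Thus $\theta_n$ measures the total use made of $Ax_n$, and $C_n$ is the weight that, at time $n$, is still to be given to earlier values.

The closest earlier results give sufficient conditions. Combettes and Vũ [7] allow summable changes of metric, and Han and He [8] allow square-summable relative errors. Asynchronous iterations of nonexpansive operators converge with delay-dependent stepsizes [9, 10], and for some schemes without that dependence [11]. Iterations of paracontractions in a single space tolerate delays or varying weights [12, 13]. Constant delays can be absorbed in a storage functional, as in passivity-based control [14]. Our convergence proofs use ideas from [7, 8, 12–14]. We are not aware of an earlier necessary condition for (2)–(3).

We show that convergence is decided by whether both sequences in (4) belong to $BV+\ell^2$. Theorem 10 proves sufficiency under a stepsize condition. Theorem 12 proves necessity for predetermined parameters, for every $L>1$, and for each fixed triple $(A,B,h)$ with sufficiently large kernels and two feasible common values. The counterexamples already exist in a fixed finite dimension. Theorem 13 answers the reverse question by identifying, for $L>1$, the pairs $(A,B)$ for which every rule works.

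## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $\Omega$ for the solution set of (1).

**Definition 1.** Let $S=I-F$ have a fixed point. It is *quasi-pseudocontractive* if $\langle Fx,x-q\rangle\ge0$, and *quasi-nonexpansive* if $\|Sx-q\|\le\|x-q\|$, for all $x$ and all $q\in\operatorname{Fix}(S)$. The map $F$ is *demiclosed at $0$* if $x_k\rightharpoonup x$ and $Fx_k\to0$ imply $Fx=0$.

**Definition 2.** A *target rule* is a formula (3) with $d<\infty$, $a_{nk},b_{nk}\ge0$, and $\sum_k(a_{nk}+b_{nk})=1$, such that $\sum_ka_{nk}\in[\sigma',1-\sigma']$ for some $\sigma'>0$ and all $n$. Coefficients not appearing in (3) are zero. We denote by $\mathcal W$ the space of real sequences $\{\pi_n+\epsilon_n\}$ with $\sum|\pi_{n+1}-\pi_n|<\infty$ and $\sum\epsilon_n^2<\infty$.

Every sequence in $\mathcal W$ converges and has square-summable increments.

**Lemma 3** (see [3]). *Let $S$ be $L$-Lipschitz and quasi-pseudocontractive, with $L\ge1$, and let $0<\xi<\eta<1/(1+\sqrt{1+L^2})$. Then $U=(1-\xi)I+\xi S((1-\eta)I+\eta S)$ is quasi-nonexpansive and $\operatorname{Fix}(U)=\operatorname{Fix}(S)$. If $I-S$ is demiclosed at $0$, so is $I-U$.*

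Note that $\eta<1/2$. With $F=I-S$, we have

$$U=I-\xi F^\sharp,\qquad F^\sharp:=\eta F+F\circ(I-\eta F).\tag{5}$$

**Lemma 4** (see [15] for (i), (ii) and [16] for (iii)).

(i) *(Opial) Let $Z$ be a nonempty subset of a Hilbert space. If $\|z_n-z\|$ converges for every $z\in Z$ and every weak cluster point of $\{z_n\}$ lies in $Z$, then $\{z_n\}$ converges weakly to a point of $Z$.*

(ii) *(Kirszbraun) A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

(iii) *(Assouad) There are absolute constants $d_0,\kappa_0$ and a map $\Gamma:\mathbb R\to\mathbb R^{d_0}$ with $|s-t|^{1/2}\le\|\Gamma(s)-\Gamma(t)\|\le\kappa_0|s-t|^{1/2}$.*

The next three lemmas are used for necessity.

**Lemma 5.** *If $\{\lambda_n\}\notin\mathcal W$, there is $\{g_n\}\in\ell^2$ with bounded partial sums such that $\sum_{k\le n}\lambda_kg_k\to+\infty$.*

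*Proof.* For finitely supported $g$, put $\|g\|_*=\max\{\|g\|_2,\sup_n|\sum_{k\le n}g_k|\}$. Suppose that $g\mapsto\sum\lambda_kg_k$ is bounded on those $g$ supported in $[N,\infty)$. Send $g$ to the pair formed by $g$ and its convergent sequence of partial sums. The Hahn–Banach theorem then gives $\epsilon\in\ell^2$, $\mu\in\ell^1$, and $\mu_\infty\in\mathbb R$ with

$$\lambda_k=\epsilon_k+\mu_\infty+\sum_{n\ge k}\mu_n\qquad(k\ge N).$$

This contradicts $\{\lambda_n\}\notin\mathcal W$.

Hence there are $g^{(i)}$ with successive disjoint finite supports such that $\|g^{(i)}\|_*\le2^{-i}$ and $|\sum_k\lambda_kg_k^{(i)}|\ge1$. Truncate $g^{(i)}$ at the first index where the partial sum of $\lambda_kg^{(i)}_k$ has modulus at least $1$, and choose its sign to make that sum positive. Neither operation increases the norm. Each block then contributes at least $1$, and its partial contributions exceed $-1$. Take $g=\sum_ig^{(i)}$. ∎

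The following lemma inverts the transform (5). The fixed-point method used is familiar from polynomial-like iterative equations [17].

**Lemma 6.** *Let $0<l\le1/2$, and let $G$ be a bounded $(l/4)$-Lipschitz self-map of a Hilbert space. There is a bounded $l$-Lipschitz map $\Phi$ with $\Phi^\sharp=G$. Moreover,*

$$\|\Phi\zeta\|\le\|G\zeta\|,\qquad\tfrac34\|\Phi\zeta\|\le\|\Phi(\zeta-\eta\Phi\zeta)\|\le\tfrac54\|\Phi\zeta\|.\tag{6}$$

*Proof.* The bounded $l$-Lipschitz maps form a complete space in the uniform metric. For such a map put $\mathcal T\Phi=(G-\eta\Phi)\circ(I-\eta\Phi)^{-1}$. This map is bounded, and its Lipschitz constant is at most $(l/4+\eta l)/(1-\eta l)\le l$.

Given $\Phi_1,\Phi_2$ and a point $w$, write $w=\zeta-\eta\Phi_1\zeta$ and put $w'=\zeta-\eta\Phi_2\zeta$. Then $\mathcal T\Phi_1(w)-\mathcal T\Phi_2(w')=w-w'$. Therefore

$$\|\mathcal T\Phi_1(w)-\mathcal T\Phi_2(w)\|\le(1+l)\|w-w'\|\le\tfrac34\|\Phi_1-\Phi_2\|_\infty.$$

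The fixed point of $\mathcal T$ satisfies $\Phi^\sharp=G$. Both parts of (6) follow from $\|\Phi(\zeta-\eta\Phi\zeta)-\Phi\zeta\|\le l\eta\|\Phi\zeta\|$. ∎

We also need a bounded path in fixed dimension from which a map with a small Lipschitz constant can read the time.

**Lemma 7.** *Let $t_n\in[t_-,1]$ with $t_->0$, let $\{f_n\}\in\ell^2$ be nonnegative, and let $\varepsilon>0$. There is a bounded sequence of distinct points $z_n\in\mathbb R^{d_0+2}$ such that $\nu_n=(z_n-z_{n+1})/t_n$ satisfies $\sum\|\nu_n\|^2<\infty$ and*

$$\|\nu_n-\nu_m\|+f_n+f_m\le\varepsilon\|z_n-z_m\|\qquad(n\ne m).$$

*Proof.* Let $\Lambda\ge2$ and $\tau\in(0,1]$ be constants to be chosen. Put $s_n=\tau\sum_{k<n}t_k$ and

$$R(s)=\sum_k(f_k+2^{-k})\operatorname{sech}\frac{s-s_k}{\Lambda}.$$

Then $R(s_n)>f_n$ and $|R'|,|R''|\le R/\Lambda$. Thus $R$ varies by a factor of at most $3$ on intervals of length $\Lambda$. Since $|s_n-s_k|\ge\tau t_-|n-k|$, Young's convolution inequality gives $\{R(s_n)\}\in\ell^2$. As $R$ decays exponentially at $-\infty$, it is bounded and lies in $L^2(\mathbb R)$.

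Let $\Gamma_R(s)=\Gamma(\int_{-\infty}^sR^2)$. Fix a smooth probability density $\psi$ supported in $[-1,1]$, and put $\tilde\Gamma=\psi*\Gamma_R$. For $|s-s'|\le1$ we have $\|\Gamma_R(s)-\Gamma_R(s')\|\le3\kappa_0R(s)$. Hence

$$\|\tilde\Gamma-\Gamma_R\|,\ \|\tilde\Gamma'\|,\ \|\tilde\Gamma''\|\le\kappa_1R,$$

where $\kappa_1$ is independent of $\Lambda$ and $\tau$. Choose $\Lambda=9(2\kappa_1+1)^2$ and define the bounded curve

$$z(s)=\big(\tilde\Gamma(s),\ R(s)\cos(s/\Lambda),\ R(s)\sin(s/\Lambda)\big).$$

Write $\bar R=\max\{R(s),R(s')\}$. If $|s-s'|\ge\Lambda$, then

$$\|\tilde\Gamma(s)-\tilde\Gamma(s')\|\ge(\sqrt\Lambda/3-2\kappa_1)\bar R=\bar R.$$

If $|s-s'|\le\Lambda$, the last two coordinates give $\|z(s)-z(s')\|\ge\bar R\sin(|s-s'|/\Lambda)$. Consequently, for an absolute constant $\kappa_2$,

$$\|z'\|,\|z''\|\le\kappa_2R,\qquad\|z(s)-z(s')\|\ge\kappa_2^{-1}\bar R\min\{|s-s'|,1\}.\tag{7}$$

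Set $z_n=\Xi z(s_n)$ with $\Xi>0$. Then $\nu_n$ is $-\Xi\tau$ times the mean of $z'$ over $[s_n,s_{n+1}]$, so $\|\nu_n\|\le3\Xi\tau\kappa_2R(s_n)$.

Let $n\ne m$, $\Delta=|s_n-s_m|\ge\tau t_-$, and $\bar R=\max\{R(s_n),R(s_m)\}$. If $\Delta\le1$, both averaging intervals lie in an interval of length $\Delta+\tau\le\min\{2,2\Delta/t_-\}$. Using the bound on $z''$ in this case, and the bound on $\nu_n$ otherwise, we get

$$\|\nu_n-\nu_m\|\le6\Xi\tau\kappa_2\bar R\min\{\Delta,1\}/t_-.$$

Together with (7) and $f_n+f_m\le2\bar R$, this yields

$$\frac{\|\nu_n-\nu_m\|+f_n+f_m}{\|z_n-z_m\|}\le\frac{6\kappa_2^2\tau}{t_-}+\frac{2\kappa_2}{\Xi\tau t_-}.$$

Choose $\tau$ small and then $\Xi$ large. ∎

## 3. Main Results

**Assumption 8.**

(i) $K=\{h\le0\}$, where $h:H_3\to\mathbb R$ is convex and subdifferentiable, and $\partial h$ is bounded on bounded sets.

(ii) $L,\xi,\eta$ are as in Lemma 3. For some $\sigma>0$, we have $\alpha_n^i\ge\sigma$ for $0\le i\le p$, $\sum_i\alpha_n^i=1$, and $\beta_n\in[\sigma,1-\sigma]$.

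(iii) $m_n$ is given by a target rule, and $0<\gamma_-\le\gamma_n\le\gamma_+<\infty$.

(iv) All $S_i,T_j$ are $L$-Lipschitz and quasi-pseudocontractive, $I-S_i$ and $I-T_j$ are demiclosed at $0$, and $\Omega\ne\emptyset$.

We call the stepsizes *safe* if $\gamma_+\max\{\|A\|^2,\|B\|^2\}<1$. Below, $c$ denotes a positive constant independent of $n$.

For $(x^*,y^*)\in\Omega$ and $\omega^*=Ax^*$, put

$$X_n=\|x_n-x^*\|^2,\quad Y_n=\|y_n-y^*\|^2,\quad P_n=\|Ax_n-\omega^*\|^2,\quad Q_n=\|By_n-\omega^*\|^2,$$

$$W_n=\sum_k(a_{nk}P_k+b_{nk}Q_k),\qquad M_n=\sum_{k<n\le j}\gamma_j(a_{jk}P_k+b_{jk}Q_k).$$

Also let $e_n=Ax_n-\omega_n$, $e_n'=By_n-\omega_n$, and

$$\Delta_n=\sum_i\|U_iu_n-u_n\|^2,\quad\Delta_n'=\|V_{j(n)}v_n-v_n\|^2,\quad D_n=\|e_n\|^2+\|e_n'\|^2+\Delta_n+\Delta_n'.$$

As in [6], expanding the square gives

$$\|u_n-x^*\|^2=X_n+\gamma_n(\|\omega_n-\omega^*\|^2-P_n)-\gamma_n\|e_n\|^2+\gamma_n^2\|A^*e_n\|^2.\tag{8}$$

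Since $K\subset K_n$, we have $\|\omega_n-\omega^*\|^2\le\|m_n-\omega^*\|^2\le W_n$. Lemma 3 and the identity for the squared norm of a convex combination now give

$$
\begin{aligned}
X_{n+1}&\le X_n+\gamma_n(W_n-P_n)-\gamma_n\|e_n\|^2+\gamma_n^2\|A^*e_n\|^2-\sigma^2\Delta_n,\\
Y_{n+1}&\le Y_n+\gamma_n(W_n-Q_n)-\gamma_n\|e_n'\|^2+\gamma_n^2\|B^*e_n'\|^2-\sigma^2\Delta_n'.
\end{aligned}\tag{9}
$$

From the definition of $M_n$,

$$M_{n+1}-M_n=\sum_{j\ge n}\gamma_j(a_{jn}P_n+b_{jn}Q_n)-\gamma_nW_n.$$

The same formula with $P\equiv Q\equiv1$ gives $C_{n+1}-C_n$. Therefore

$$\gamma_n(W_n-Q_n)+M_{n+1}-M_n=\gamma_n\theta_n(P_n-Q_n)+(C_{n+1}-C_n)Q_n.\tag{10}$$

This identity holds for arbitrary real sequences $\{P_n\},\{Q_n\}$, and we use it for both directions of the criterion.

**Lemma 9.** *Under Assumption 8,*

$$\|x_{n+1}-x_n\|+\|y_{n+1}-y_n\|+\|Ax_n-By_n\|=O(\sqrt{D_n}).\tag{11}$$

*If $\{(x_n,y_n)\}$ is bounded and $D_n\to0$, all its weak cluster points lie in $\Omega$.*

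*Proof.* We have $\|x_{n+1}-x_n\|\le\gamma_+\|A\|\|e_n\|+\sqrt{\Delta_n}$, a similar bound for $y_n$, and $Ax_n-By_n=e_n-e_n'$. This proves (11).

Let $(x_{n_k},y_{n_k})\rightharpoonup(x,y)$. Then $Ax=By$ and $u_{n_k}\rightharpoonup x$, so $x\in\bigcap_i\operatorname{Fix}(S_i)$ by Lemma 3. For each $j$, choose $n_k'\in[n_k,n_k+r)$ with $j(n_k')=j$. By (11), $v_{n_k'}\rightharpoonup y$, and hence $y\in\operatorname{Fix}(T_j)$.

Since $d$ is finite, (11) gives $m_n-Ax_n\to0$, and thus $m_n-\omega_n\to0$. As $\omega_n\in K_n$, we have $h(m_n)\le\|\varsigma_n\|\|m_n-\omega_n\|\to0$. Weak lower semicontinuity gives $h(Ax)\le0$. ∎

**Theorem 10.** *Let Assumption 8 hold, and suppose that $\{\theta_n\},\{C_n\}\in\mathcal W$. Then $\theta=\lim\theta_n\in(0,1)$. Suppose also that, for some $\delta>0$ and all large $n$,*

$$\gamma_n\big(\theta\|A^*e_n\|^2+(1-\theta)\|B^*e_n'\|^2\big)\le(1-\delta)\big(\theta\|e_n\|^2+(1-\theta)\|e_n'\|^2\big).\tag{12}$$

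*Then $(x_n,y_n)\rightharpoonup(\tilde x,\tilde y)\in\Omega$ and $\omega_n\rightharpoonup A\tilde x$.*

Safe stepsizes satisfy (12). For $\theta=1/2$, condition (12) is the norm-free upper bound of [6]. The proof concerns a single run, so the weights and stepsizes may depend on the iterates.

*Proof.* We have

$$\sum_{n\le N}\gamma_n\theta_n=\sum_{n\le N}\gamma_n\sum_ka_{nk}+O(1).$$

Dividing by $\sum_{n\le N}\gamma_n$ shows that $\theta\in[\sigma',1-\sigma']$.

Write $\theta_n=\pi_n+\epsilon_n$ and $C_n=\pi_n'+\epsilon_n'$ as in Definition 2, so that $\pi_n\to\theta$. Fix $(x^*,y^*)\in\Omega$ and define

$$\mathcal L_n=\pi_nX_n+(1-\pi_n)Y_n+M_n-\epsilon_n'Q_n.$$

Since $M_n\ge0$ and $Q_n\le\|B\|^2Y_n$, we have $\mathcal L_n\ge c(X_n+Y_n)$ for large $n$.

Add the inequalities (9) with weights $\pi_n$ and $1-\pi_n$. By (12) and $\pi_n\to\theta$, the terms involving $e_n,e_n',\Delta_n,\Delta_n'$ total at most $-cD_n$ for large $n$. Applying (10), we obtain

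$$
\begin{aligned}
\mathcal L_{n+1}-\mathcal L_n\le{}&-cD_n+(\pi_{n+1}-\pi_n)(X_{n+1}-Y_{n+1})+(\pi_{n+1}'-\pi_n')Q_n\\
&+\gamma_n\epsilon_n(P_n-Q_n)-\epsilon_{n+1}'(Q_{n+1}-Q_n).
\end{aligned}
$$

By (11), both $|P_n-Q_n|$ and $|Q_{n+1}-Q_n|$ are $O\big(\sqrt{D_n(\mathcal L_n+\mathcal L_{n+1})}\big)$. The arithmetic–geometric mean inequality therefore gives

$$(1-\delta_n)\mathcal L_{n+1}\le(1+\delta_n)\mathcal L_n-\tfrac c2D_n,$$

where

$$\delta_n=O\big(|\pi_{n+1}-\pi_n|+|\pi'_{n+1}-\pi'_n|+\epsilon_n^2+(\epsilon_{n+1}')^2\big)$$

is nonnegative and summable. Hence $\mathcal L_n$ converges, the iterates are bounded, and $\sum D_n<\infty$.

It follows from (11) that $M_n-C_nQ_n\to0$. Thus, with $C_\infty=\lim C_n\ge0$,

$$\mathcal L_n=\theta\|x_n-x^*\|^2+(1-\theta)\|y_n-y^*\|^2+C_\infty\|B(y_n-y^*)\|^2+o(1).$$

The quadratic form on the right defines an equivalent Hilbert norm on $H_1\times H_2$ that does not depend on $(x^*,y^*)$. Lemmas 9 and 4(i) give weak convergence to a point of $\Omega$. Finally, $\omega_n=Ax_n-e_n\rightharpoonup A\tilde x$. ∎

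For necessity, we prescribe the values $Ax_n$ so that (8) produces an unbounded gain. We then construct an operator that stores this gain in $\ker A$.

**Lemma 11.** *Let $L>1$, $\dim\ker A\ge d_0+3$, $0\ne w\in\operatorname{ran}A$, $\gamma_n\in(0,\gamma_+]$, and $t_n\in[t_-,1]$ with $t_->0$. Let $\{\varphi_n\},\{\mu_n\}$ be bounded real sequences such that*

$$\{\varphi_{n+1}-\varphi_n\},\ \{\varphi_n-\mu_n\}\in\ell^2,\qquad E_n:=\sum_{k<n}\gamma_k(\mu_k^2-\varphi_k^2)\to+\infty.$$

*Then there are $x_0\in H_1$ and an $L$-Lipschitz quasi-nonexpansive map $S=I-F$, with $\operatorname{Fix}(S)=\{0\}$ and $F$ demiclosed at $0$, such that the recursion*

$$u_n=x_n-\gamma_nA^*(Ax_n-\mu_nw),\qquad x_{n+1}=u_n-t_nF^\sharp u_n\tag{13}$$

*gives $Ax_n=\varphi_nw$ for all $n$ and $\|x_n\|\to\infty$.*

*Proof.* Put $l=\min\{1/2,(L-1)/5\}$. Split $H_1=H'\oplus\mathbb R$ orthogonally, with the last summand in $\ker A$. Identify $\mathbb R^{d_0+2}$ with a subspace of $H'\cap\ker A$. Choose $\bar x\perp\ker A$ with $A\bar x=w$.

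*Step 1: the motion in $H'$.* Define the following vectors in $(\ker A)^\perp$:

$$\hat x_n=\varphi_n\bar x-\gamma_n(\varphi_n-\mu_n)A^*w,\qquad f_n=(\hat x_n-\varphi_{n+1}\bar x)/t_n.$$

Then $\{\|f_n\|\}\in\ell^2$. Apply Lemma 7 to this sequence with $\varepsilon=l/4$. Set

$$\zeta_n=\hat x_n+z_n,\qquad G\zeta_n=f_n+\nu_n.$$

By orthogonality, $\|\zeta_n-\zeta_m\|\ge\|z_n-z_m\|$ and $G\zeta_n\ne0$. Hence $G$ is $(l/4)$-Lipschitz on $\{\zeta_n\}$, and $\sum\|G\zeta_n\|^2<\infty$.

Extend $G$ to $H'$ by Lemma 4(ii), and make it bounded by composing with the projection onto a large ball. Let $\Phi$ be given by Lemma 6, and put $b=\sup\|\Phi\|$. Then

$$\zeta_n-t_n\Phi^\sharp\zeta_n=\varphi_{n+1}\bar x+z_{n+1}.\tag{14}$$

*Step 2: the last coordinate.* Let $\bar\rho\ge5b$. On the convex set $\{(\zeta,\rho):\rho\ge\|\zeta\|+\bar\rho\}$, define

$$\Psi(\zeta,\rho)=\Big(\Phi\zeta,\ \frac{5\|\Phi\zeta\|^2-\langle\Phi\zeta,\zeta\rangle}{\rho}\Big),\qquad\chi(\zeta,\rho)=\min\Big\{1,\frac{\rho-\|\zeta\|-\bar\rho}{\bar\rho}\Big\}.$$

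The last coordinate of $\Psi$ has modulus at most $2\|\Phi\zeta\|$. So for $x=(\zeta,\rho)$,

$$\|\Psi x\|^2\le5\|\Phi\zeta\|^2=\langle\Psi x,x\rangle.\tag{15}$$

Put $F_0=\chi\Psi$ on this set and $F_0=0$ elsewhere. Then $\|F_0x\|^2\le\langle F_0x,x\rangle$ everywhere.

On the set, $\zeta/\rho$ and $\chi$ are bounded by $1$ and are $(\sqrt2/\bar\rho)$-Lipschitz, and $\chi$ vanishes on the boundary. Hence the Lipschitz constant of $F_0$ is at most $2l+O(1/\bar\rho)$. Fix $\bar\rho$ so large that it is at most $3l$.

*Step 3: the trajectory.* Run (13) with $F_0$ in place of $F$, starting at $x_0=(\varphi_0\bar x+z_0,\rho_0)$. Let $b'$ bound all $\|\zeta_n\|$ and $\|\varphi_n\bar x+z_n\|$, and put $\rho_*=b'+2\bar\rho+4b$. We claim that, for large $\rho_0$,

$$x_n=(\varphi_n\bar x+z_n,\rho_n)\quad\text{with }\rho_n\ge\rho_*\quad\text{for all }n.$$

Suppose this holds up to $n$. Then $u_n=(\zeta_n,\rho_n)$, and $\chi=1$ both at $u_n$ and at $\tilde u_n=u_n-\eta F_0u_n$. By (14), $x_{n+1}$ has the required first component, and $\rho_{n+1}\ge\rho_n-3b>0$. From (6) and (15),

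$$\langle F_0^\sharp u_n,u_n\rangle=\eta\langle F_0u_n,u_n\rangle+\langle F_0\tilde u_n,\tilde u_n\rangle+\eta\langle F_0\tilde u_n,F_0u_n\rangle\le14\|G\zeta_n\|^2.$$

Thus $\|x_{n+1}\|^2\ge\|u_n\|^2-28\|G\zeta_n\|^2$. Combining this with the expansion (8) about the origin and summing, we get

$$\rho_{n+1}^2\ge\rho_0^2+\|w\|^2E_{n+1}-(b')^2-\gamma_+\|w\|^2\sum_{k\ge0}(\varphi_k-\mu_k)^2-28\sum_{k\ge0}\|G\zeta_k\|^2.$$

The subtracted terms are finite and independent of $\rho_0$, and $\{E_n\}$ is bounded below. A sufficiently large $\rho_0$ therefore closes the induction. The same inequality shows that $\rho_n\to\infty$.

*Step 4: removing the other fixed points.* The set $\Sigma=\{u_n,\tilde u_n:n\ge0\}$ has finitely many points in each bounded set. By (6) and $G\zeta_n\ne0$, the map $F_0$ has no zero in $\Sigma$. With $\Pi$ the projection onto the unit ball, put

$$F_1x=l\min\{1,\operatorname{dist}(x,\Sigma)\}\,\Pi x,\qquad F=F_0+F_1.$$

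Since $F=F_0$ on $\Sigma$, the trajectory is unchanged. The map $F$ is $5l$-Lipschitz, so $S$ is $L$-Lipschitz. Also $\|F_1x\|^2\le\langle F_1x,x\rangle$. Hence $\|Fx\|^2\le2\langle Fx,x\rangle$, that is, $\|Sx\|\le\|x\|$.

If $Fx=0$, then $\langle F_1x,x\rangle=0$, so $x\in\Sigma\cup\{0\}$. It follows that $\operatorname{Fix}(S)=\{0\}$.

Finally, let $x^k\rightharpoonup x$ and $Fx^k\to0$. Then $\langle F_1x^k,x^k\rangle\to0$, so $\operatorname{dist}(x^k,\Sigma\cup\{0\})\to0$. A subsequence therefore converges in norm, and $Fx=0$. ∎

**Theorem 12.** *Let Assumption 8(i)–(iii) hold with $L>1$, all weights and stepsizes being fixed in advance. Suppose that $\ker A$ and $\ker B$ have dimension at least $d_0+3$, and that $K\cap\operatorname{ran}A\cap\operatorname{ran}B$ contains two points.*

*If $\{\theta_n\}\notin\mathcal W$ or $\{C_n\}\notin\mathcal W$, then there are quasi-nonexpansive operators $S_i=S$ and $T_j=T$ satisfying Assumption 8(iv), with $\Omega$ a singleton, and starting points for which*

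$$\|x_n\|\to\infty,\qquad\|y_n\|\to\infty,\qquad\|Ax_n-\omega_n\|+\|By_n-\omega_n\|\to0.$$

*Proof.* The scheme commutes with translation by any triple $(x^*,y^*,\omega^*)$ with $Ax^*=By^*=\omega^*$. We may thus assume that $K$ contains the segment $[0,2w]$, where $0\ne w\in\operatorname{ran}A\cap\operatorname{ran}B$.

Apply Lemma 5 to a sequence in (4) that lies outside $\mathcal W$, and define real sequences $P_n,Q_n$ as follows:

- If the sequence is $\{\theta_n\}$, put $P_n=1+g_n/\gamma_n$ and $Q_n=1$.
- If it is $\{C_n\}$, put $P_n=Q_n=1-\sum_{k\le n}g_k$.

After scaling $g$, we have $P_n,Q_n\in[1/2,3/2]$. Form $W_n$ and $M_n$ from these sequences. Both $M_n$ and $C_n$ are bounded. Summing (10), with a summation by parts in the second case, shows that $\sum_{n<N}\gamma_n(W_n-Q_n)$ equals

$$\sum_{n<N}\theta_ng_n+O(1)\qquad\text{or}\qquad\sum_{n<N}C_ng_n+O(1),$$

respectively. It therefore tends to $+\infty$. So does $\sum_{n<N}\gamma_n(W_n-P_n)$, because $\sum_{n<N}\gamma_n(P_n-Q_n)$ is bounded.

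Put

$$\varphi_n=\sqrt{P_n},\qquad\varphi_n'=\sqrt{Q_n},\qquad\mu_n=\sum_k(a_{nk}\varphi_k+b_{nk}\varphi_k').$$

The diameters of the sets $\{\varphi_k,\varphi_k':\max(0,n-d)\le k\le n+1\}$ are square-summable. Hence so are the increments of $\varphi_n$ and $\varphi'_n$, and the differences $\varphi_n-\mu_n$ and $\varphi'_n-\mu_n$. For the same reason, the variances $W_n-\mu_n^2$ are summable.

Lemma 11 now applies to $(A,\varphi_n,\mu_n)$ with $t_n=\xi(1-\alpha_n^0)$, and to $(B,\varphi_n',\mu_n)$ with $t_n=\xi(1-\beta_n)$. It produces $S,x_0$ and $T,y_0$, and $\Omega=\{(0,0)\}$.

Suppose that (2) agrees with these two recursions up to time $n$. Then $m_n=\mu_nw\in K\subset K_n$, so $\omega_n=\mu_nw$. By (5), they also agree at time $n+1$. All three limits follow. ∎

Along this divergent run, the stopping test used in [6] is eventually passed for every tolerance. The next theorem shows that some hypothesis on $A$ and $B$ is needed in Theorem 12, and identifies the pairs that require no condition on the rule.

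**Theorem 13.** *Fix parameters as in Assumption 8(ii), with $L>1$. The following are equivalent.*

(a) *For all $h,S_i,T_j$, target rules, and safe stepsizes satisfying Assumption 8, every sequence generated by (2) converges weakly to a point of $\Omega$.*

(b) *$A^*A=aI$ and $B^*B=bI$ for some $a,b>0$.*

*If (b) fails, the iterates can grow exponentially with linear $S_i,T_j$, $K=H_3$, a constant stepsize, and $d=1$.*

*Proof.* Suppose that (b) holds, and fix a point of $\Omega$. Then $P_n=aX_n$ and $Q_n=bY_n$. With $D_n^x=\|e_n\|^2+\Delta_n$, inequality (9) becomes

$$P_{n+1}\le(1-a\gamma_n)P_n+a\gamma_nW_n-cD_n^x,$$

and similarly for $Q_{n+1}$. Hence $Z_n=\max\{P_k,Q_k:n-d\le k\le n\}$ is nonincreasing for $n\ge d$.

Fix such an $n$. For $j\ge n-d$, put $\hat P_j=Z_n-P_j\ge0$ and $\hat Q_j=Z_n-Q_j\ge0$. There is $\kappa\in(0,1)$, independent of $n$, such that

$$\hat P_{j+1}\ge\kappa\hat P_j+\kappa\min_{j-d\le k\le j}\hat Q_k+cD_j^x\qquad(j\ge n),$$

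and likewise with the blocks exchanged. So $\hat P_j\ge c\kappa^{j-n-1}D_n^x$ for $j>n$, and the same bound holds for $\hat Q_j$ when $j\ge n+d+2$. Therefore

$$Z_n-Z_{n+2d+2}\ge c\kappa^{2d+1}D_n^x.$$

Together with the symmetric estimate, this gives $\sum D_n<\infty$. The iterates are bounded, and by (11) both $P_n$ and $Q_n$ tend to $\lim Z_n$. Thus $X_n+Y_n$ converges, and Lemmas 9 and 4(i) prove (a).

Conversely, suppose that $A^*A$ is not a multiple of $I$. We shall take all $S_i$ equal and all $T_j$ equal, so the argument for $B$ is symmetric. Choose $x$ such that $E=\operatorname{span}\{x,A^*Ax\}$ is a plane, and identify $E$ with $\mathbb C$. The function

$$\psi(z)=-\langle A^*Az,\mathrm iz\rangle/|z|^2\qquad(z\in E\setminus\{0\})$$

is not identically zero and satisfies $\psi(\mathrm iz)=-\psi(z)$. Hence it is bounded below by a positive constant on some arc of directions.

For small $\varepsilon>0$, take $h\equiv-1$, $T=0$, $S=(1+\mathrm i\varepsilon)\Pi_E$, and $\gamma_n=\varepsilon^{1/2}$. The map $S$ is linear, has norm $\sqrt{1+\varepsilon^2}\le L$, and satisfies $\langle x-Sx,x\rangle\ge0$ for all $x$. Its only fixed point is $0$, so Assumption 8(iv) holds.

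Write $x_n=z_n+x_n^\perp$ with $z_n\in E$ and $x_n^\perp\perp E$. Start from $x_0\in E\setminus\{0\}$ and $y_0=0$, and use

$$m_n=(1-\varepsilon^2)Ax_{\tau(n)}+\varepsilon^2By_n,\qquad\tau(n)=\begin{cases}n-1&\text{if }n\ge1\text{ and }\psi(z_n)>0,\\ n&\text{otherwise.}\end{cases}$$

Once recorded along this run, $\tau$ defines a fixed target rule. Put $t_n=\xi(1-\alpha_n^0)$ and $\vartheta_n=t_n(1+\eta)\varepsilon\in[\xi\sigma\varepsilon,\varepsilon]$. By (5),

$$z_{n+1}=(1+\mathrm i\vartheta_n-t_n\eta\varepsilon^2)\Pi_Eu_n,\quad x_{n+1}^\perp=(1-t_n)u_n^\perp,\quad y_{n+1}=\big(1-\xi(1-\beta_n)\big)v_n.\tag{16}$$

Set $x_{-1}=x_0$. We claim that

$$\|x_n^\perp\|\le\varepsilon^{5/4}|z_n|,\qquad\|y_n\|\le|z_n|,\qquad\|x_n-x_{n-1}\|\le2\varepsilon|z_n|.\tag{17}$$

If (17) holds at time $n$, then, with constants independent of $n$ and $\varepsilon$,

$$u_n-x_n=\varepsilon^{1/2}A^*A(x_{\tau(n)}-x_n)+O(\varepsilon^{5/2}|z_n|)=O(\varepsilon^{3/2}|z_n|),$$

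and $v_n-y_n=O(\varepsilon^{1/2}|z_n|)$. Hence

$$z_{n+1}=\big(1+\mathrm i\vartheta_n+O(\varepsilon^{3/2})\big)z_n.\tag{18}$$

The last two factors in (16) are at most $1-\xi\sigma$. So (17) holds at time $n+1$ when $\varepsilon$ is small, and the claim follows.

By (17) and (18), $x_{n-1}-x_n=-\mathrm i\vartheta_{n-1}z_n+O(\varepsilon^{5/4}|z_n|)$ for $n\ge1$. Consequently,

$$\log\frac{|z_{n+1}|}{|z_n|}=\frac{\langle z_n,u_n-x_n\rangle}{|z_n|^2}+O(\varepsilon^2)=\varepsilon^{1/2}\vartheta_{n-1}\max\{\psi(z_n),0\}+O(\varepsilon^{7/4}).$$

By (18), the argument of $z_n$ advances by between $\xi\sigma\varepsilon/2$ and $2\varepsilon$ in each step. The proportion of time spent in the chosen arc is thus asymptotically bounded below, independently of $\varepsilon$. For small $\varepsilon$, we conclude that

$$\liminf_{n\to\infty}n^{-1}\log|z_n|\ge c\varepsilon^{3/2}-O(\varepsilon^{7/4})>0,$$

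with $c$ independent of $\varepsilon$. ∎

## 4. Examples

In this section, $L,A,B,K$ satisfy the hypotheses of Theorem 12, and stepsizes are predetermined and safe unless stated otherwise. Call a rule *reliable* if (2) converges weakly to a solution for all starting points and all operators satisfying Assumption 8(iv). By Theorems 10 and 12, this holds exactly when $\{\theta_n\},\{C_n\}\in\mathcal W$.

**Example 14** (unequal weights). Let $m_n=\lambda_nAx_n+(1-\lambda_n)By_n$ with $\lambda_n\in[\sigma',1-\sigma']$. Then $\theta_n=\lambda_n$ and $C_n=0$, so the rule is reliable exactly when $\{\lambda_n\}\in\mathcal W$. For

$$\lambda_n=\frac12+\frac{(-1)^n}{4(n+1)^s},\qquad s\ge0,$$

this means $s>1/2$, whereas bounded variation would require $s>1$. In particular, $\lambda_n\to1/2$ is not enough.

When $K=H_3$, this rule is the simultaneous split equality iteration with separate stepsizes $\gamma_n(1-\lambda_n)$ and $\gamma_n\lambda_n$. The criterion then determines how closely the two stepsizes must be coordinated.

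**Example 15** (a fixed lag). Let $m_n=\bar m_{\max(n-d,0)}$ with $d\ge1$. For $n\ge1$,

$$C_n=\gamma_n+\dots+\gamma_{n+d-1},\qquad\theta_n=\frac12+\frac{C_{n+1}-C_n}{2\gamma_n}.$$

The rule is therefore reliable exactly when the moving sums $C_n$ belong to $\mathcal W$. With a lag of one step, the stepsizes themselves must belong to $\mathcal W$, so the free choice allowed in [6] is lost.

A norm-free choice remains available. Fix $\gamma_{-1}>0$ and $\delta\in(0,1)$, and let

$$\gamma_n=\min\Big\{\gamma_{n-1},\ (1-\delta)\frac{\|e_n\|^2+\|e_n'\|^2}{\|A^*e_n\|^2+\|B^*e_n'\|^2}\Big\},$$

where a quotient with zero denominator is read as $+\infty$. This sequence is nonincreasing and bounded away from zero. Theorem 10 then gives weak convergence for every $d$.

**Example 16** (one refresh per cycle). Let $\gamma_n\equiv\gamma$, $r\ge2$, and $m_n=\bar m_{r\lfloor n/r\rfloor}$. Then $C_n=0$ when $n\equiv0\pmod r$, and $C_n=(r-1)\gamma$ when $n\equiv1\pmod r$. The rule is unreliable, however small $\gamma$ is.

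Instead, take $m_n=\bar m_0$ for $n<r$ and

$$m_n=\frac1r\sum_{k=0}^{r-1}\bar m_{r\lfloor n/r\rfloor-k}\qquad(n\ge r).$$

This rule also needs only one subgradient of $h$ and one projection per cycle. For $n\ge1$ it has $\theta_n=1/2$ and $C_{n+1}=C_n$. It is therefore reliable for every $r$ and every safe $\gamma$.

Our necessity results do not cover $L=1$ or unbounded memory. They also do not classify individual rules when $(A,B,K)$ satisfies neither the hypotheses of Theorem 12 nor condition (b) of Theorem 13.
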